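# Sparse approximation of triangular transports without summability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two probability measures on $[-1,1]^{\mathbb N}$ with positive densities of the form $\mathfrak f(\sum_j y_j\psi_j)$, where $\mathfrak f$ is holomorphic. Zech and Marzouk proved that their Knothe–Rosenblatt transport can be approximated free of the curse of dimension if $(\|\psi_j\|)_j\in\ell^p$ for some $p<1$. We show that no summability is needed. Accuracy $\varepsilon$, in $L^2$ for the map and in Hellinger distance for the measure, is reached by a rational triangular bijection that acts on $\varepsilon^{-C}$ coordinates and has $\exp(C\log^2(1/\varepsilon))$ degrees of freedom. Here $C$ depends only on the relative radius of holomorphy and on upper and lower bounds for the densities. Summability lowers the count to $\varepsilon^{-C\log\log(1/\varepsilon)}$ for $1<p<2$ and to $\varepsilon^{-C}$ for $p=1$. Measured in bits, all three orders are optimal up to the value of $C$. For a groundwater flow model with finitely many observations and fixed Gaussian noise, every uniformly convergent prior expansion in continuous functions gives every algebraic rate below $1/2$.

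## 1 Introduction

This paper asks which properties of a measure in infinitely many variables make it possible to sample from it with a small transport map. The question comes from Bayesian inversion. There the unknown is an element of a Banach space, written as
$$\Phi(y)=\sum_{j\in\mathbb N}y_j\psi_j,\qquad y\in U:=[-1,1]^{\mathbb N},$$
and the prior of $y$ is the uniform measure $\mu$. The posterior $\pi$ has a density $\mathfrak f(\Phi(y))$, and $\mathfrak f$ is holomorphic for many forward models. A map $T$ with $T_\sharp\mu=\pi$ turns prior samples into posterior samples.

Zech and Marzouk [15] studied the Knothe–Rosenblatt (KR) transport in this setting. Assuming $\sum_j\|\psi_j\|^p<\infty$ for some $p<1$, they approximated it with error $O(N^{1-1/p})$ using $N$ degrees of freedom. Summability enters twice. It singles out the important variables, and it yields the growing radii of holomorphy on which their regularity theorem rests. It also excludes natural priors for a log-permeability on a domain $D\subset\mathbb R^n$:

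- **Piecewise constant fields.** If the $\psi_j$ are the indicators of $d$ cells, then $\sum_j\|\psi_j\|_{L^\infty}^p=d$. No bound uniform in the partition follows.
- **Rough fields.** A wavelet expansion of smoothness $\gamma$ has $\|\psi_j\|_{L^\infty}\asymp j^{-\gamma/n}$. The hypothesis requires $\gamma>n$, which means more than three derivatives in a three-dimensional aquifer.

We show that holomorphy and positivity alone break the curse of dimension, and we determine what summability adds for every $p\ge1$.

Norm summability also underlies the general theory of parametric holomorphic maps [4] and the high-dimensional rates for transports built from density surrogates [13]. For solutions of affine elliptic equations, Bachmayr, Cohen and Migliorati [2] replaced it by weighted pointwise conditions; see also [1], which considers non-Hilbertian norms. These conditions still prescribe a decay.

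Approximation without decay is familiar on the Boolean cube. There a bounded polynomial of low degree is close to a function of few variables [7] and to a sparse polynomial [8]. We adapt this idea to scalar holomorphic functions in Prop. 4.1. To apply it to a transport, one must show that solving arbitrarily many triangular equations does not shrink the domain of holomorphy to nothing. This is the main new step.

### 1.1 Contributions and outline

Sec. 2 states the main result, Thm. 2.2. In Sec. 3 we show that the KR transport inherits a fixed fraction of the radii of holomorphy of the densities, in every dimension and for every ordering of the variables (Thm. 3.1). Sec. 4 passes from holomorphy to convergence of the maps and of the pushforward measures. Sec. 5 gives matching entropy bounds. In Sec. 6 we use the structure of the groundwater equation to obtain algebraic rates with the optimal exponent, for continuous priors however rough. The proofs are collected in the appendix.

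## 2 Main result

Let $U_d=[-1,1]^d$, and let $\mu$ denote the uniform probability measure on $U$ or $U_d$. Densities and the norms $\|\cdot\|_{L^q}$ refer to $\mu$ unless stated otherwise. We write $y_{[k]}=(y_1,\dots,y_k)$.

**Assumption 2.1.** Let $r\in(0,1]$ and $0<M\le L<\infty$. For a real Banach space $Z$ with complexification $Z_{\mathbb C}$ and a sequence $(\psi_j)\subset Z$:

(a) $\Phi(y)=\sum_jy_j\psi_j$ converges and $\|\Phi(y)\|_Z\le1$ for every $y\in U$;

(b) $\mathfrak f$ is holomorphic on $\{\phi+h:\phi\in\Phi(U),\ \|h\|_{Z_{\mathbb C}}<2r\}$, and $|\mathfrak f|\le L$ there;

(c) $f=\mathfrak f\circ\Phi$ is a probability density with $f\ge M$ on $U$.

The convergence in (a) is automatically uniform. Otherwise one could concatenate disjoint blocks with norms bounded below into a divergent series. So $\Phi$ is continuous, $\Phi(U)$ is compact, and the bound in (a) only normalizes the norm. Every positive density $\mathfrak f\circ\Phi$ with $\mathfrak f$ holomorphic near $\Phi(U)$ therefore satisfies the assumption for some $r,M,L$.

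Let the densities $f_\rho,f_\pi$ of a reference $\rho$ and a target $\pi$ satisfy Assumption 2.1, possibly in different spaces, and put $b_j=\max\{\|\psi_{\rho,j}\|,\|\psi_{\pi,j}\|\}$. The KR transport $T=(T_k)_k$ is the bijection of $U$ with $T_\sharp\rho=\pi$ for which $T_k$ depends only on $y_{[k]}$ and increases in $y_k$ [15, Thm. 3.3].

Our approximations are built from a number $\eta\in(0,\frac12]$ and real polynomials $P_k\in\operatorname{span}\{y^\nu:\nu\in\Lambda_k\}$, where $\Lambda_k\subset\mathbb N_0^k$. With $I_k(y_{[k-1]})=\int_{U_1}(1+P_k(y_{[k-1]},t))^2\,d\mu(t)$, set
$$\tilde T_k(y)=-1+\int_{-1}^{y_k}\frac{(1+P_k(y_{[k-1]},t))^2+\eta(1+I_k)}{I_k+\eta(1+I_k)}\,dt.\tag{2.1}$$
Then $\tilde T$ is a rational, monotone, triangular bijection of $U$, and $P_k=0$ gives $\tilde T_k(y)=y_k$. The number of degrees of freedom is $N=\sum_k|\Lambda_k|$. For $\eta=0$ this is the ansatz of [14]. The term with $\eta$ keeps the derivative positive, like the defensive term in [6].

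We measure the error by
$$\operatorname{err}(\tilde T)=\Big(\sum_k\|T_k-\tilde T_k\|_{L^2(\rho)}^2\Big)^{1/2}+\mathrm{KL}(\tilde T_\sharp\rho\,\|\,\pi)^{1/2}.$$
This bounds the Hellinger and total variation distances between $\tilde T_\sharp\rho$ and $\pi$. By (a), it also bounds the 2-Wasserstein distance between their images under $\Phi$. Finally, for $\lambda=\log(1/\varepsilon)$ let
$$\vartheta_p(\varepsilon)=\begin{cases}\lambda,&p=1,\\ \lambda\log\lambda,&1<p<2,\\ \lambda^2,&2\le p\le\infty.\end{cases}$$

**Theorem 2.2.** *Let $f_\rho,f_\pi$ satisfy Assumption 2.1, and let $\|b\|_{\ell^p}\le B$ for some $p\in[1,\infty]$. There is $C=C(r,M,L,p,B)$ with the following property. For every $\varepsilon\in(0,\frac1{10}]$ there are a set $J\subset\mathbb N$ and a map $\tilde T$ of the form (2.1) such that*
$$\operatorname{err}(\tilde T)\le\varepsilon,\qquad |J|\le\varepsilon^{-C},\qquad N\le\exp(C\vartheta_p(\varepsilon)).$$
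*All $P_k$ depend only on the variables in $J$, and $P_k=0$ for $k\notin J$.*

For $p=\infty$ the hypothesis on $b$ always holds with $B=1$, so this case has no decay assumption.

**Example 2.3.** Take $Z=\ell^\infty_d$ and $\psi_j=e_j$ for $j\le d$. The theorem covers all densities $f\ge M$ on $U_d$ that extend holomorphically, with bound $L$, to distance $2r$ in every variable. The constant does not depend on $d$.

In particular, let $\psi_j$ be the indicators of any finite partition of $D$, and let $e^{\Phi(y)}$ be the coefficient of an elliptic Dirichlet problem. Observe finitely many bounded linear functionals of the solution with fixed Gaussian noise. The Lax–Milgram lemma gives Assumption 2.1 in $L^\infty(D)$, with $r=\frac12$ and with $M,L$ independent of the partition.

## 3 Analyticity of $T$

For a density $f$, let $\hat f_k$ be its marginal density in the first $k$ variables, with $\hat f_0=1$. Let $f_k=\hat f_k/\hat f_{k-1}$ and
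$$F_k(x)=-1+\int_{-1}^{x_k}f_k(x_{[k-1]},t)\,dt.$$
The map $F=(F_k)_k$ is the KR transport from $f\mu$ to $\mu$. Hence $T=F_\pi^{-1}\circ F_\rho$, and we put
$$R_k:=\partial_kT_k=\frac{f_{\rho,k}}{f_{\pi,k}\circ T},\qquad Q_k:=\sqrt{R_k}-1.\tag{3.1}$$
The first $d$ components of $T$ form the KR transport between the marginals on $U_d$. It thus suffices to prove finite-dimensional estimates that are uniform in $d$.

For $\delta\in(0,\infty)^d$ and $h\in\mathbb C^d$ let $\|h\|_\delta=\max_j|h_j|/\delta_j$, and let
$$\mathcal B_\delta(U_d)=\{x+h:x\in U_d,\ \|h\|_\delta<1\}.$$
A scalar $\delta$ stands for the constant vector.

**Theorem 3.1.** *Let $d\in\mathbb N$, $r\in(0,1]$ and $\delta\in[r,\infty)^d$. Let $f_\rho,f_\pi\ge M$ be probability densities on $U_d$ that extend holomorphically to $\mathcal B_\delta(U_d)$ with modulus at most $L$. There are $c,C>0$, depending only on $r,M,L$, such that $T$ extends to a holomorphic map $\mathcal B_{c\delta}(U_d)\to\mathcal B_\delta(U_d)$. Every $Q_k$ is holomorphic on $\mathcal B_{c\delta}(U_d)$, and $|Q_k|\le C$ there.*

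The corresponding result [15, Prop. 4.2] requires, for each $j$, that the oscillation of the densities under complex perturbations of the first $j$ variables be at most a small multiple of $\delta_{j+1}$. Thm. 3.1 needs no such condition.

The difficulty is to bound $DF^{-1}$. A triangular matrix with unit diagonal and bounded absolute row sums can have an exponentially large inverse. We show that at each point only boundedly many rows of $DF$ have a large off-diagonal part. Row $k$ involves derivatives of $f$ at the points
$$x|_ky:=(x_1,\dots,x_{k-1},y_k,\dots,y_d).$$
These points move with $k$, so Cauchy's estimate at a single point does not suffice. The next lemma deals with this.

**Lemma 3.2.** *For $s,\tau\in(0,1]$ there is $n_0(s,\tau)<\infty$ with the following property. Let $X$ be a complex Banach space, and let $g_1,\dots,g_d:\mathcal B_s(U_d)\to X$ be holomorphic with $\sum_k\|g_k(z)\|^2\le1$ for all $z$. Then for all $x,y\in U_d$,*
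$$\#\{k:\|g_k(x|_ky)\|>\tau\}\le n_0(s,\tau).$$

**Remark 3.3.** Under Assumption 2.1, Thm. 3.1 applies to the marginals on $U_d$, with $r/2$ in place of $r$, whenever
$$\delta_j=\tfrac r2+\tau_j,\qquad\tau_j\ge0,\qquad\sum_j\tau_jb_j\le r.$$
Indeed, if $\|h\|_\delta<1$, write $h=h'+h''$ with $|h_j'|<r/2$ and $|h_j''|\le\tau_j$. Applying (a) to the real and imaginary parts of $h'$ gives $\|\sum_jh_j\psi_j\|<2r$. Integrating out the remaining variables preserves holomorphy and both bounds. The choice $\tau_j=0$ is always allowed.

## 4 Convergence of the transport and of the pushforward measures

Let $L_\nu$ be the tensorized Legendre polynomials, orthonormal in $L^2(\mu)$, and write $g_\nu=\int gL_\nu\,d\mu$. A bounded holomorphic function has a small set of important variables even if none is prescribed.

**Proposition 4.1.** *Let $g$ be holomorphic on $\mathcal B_s(U_d)$, real on $U_d$, and bounded by $A$. There is $C=C(s,A)$ such that for every $\varepsilon\in(0,\frac12]$ there are $J\subset\{1,\dots,d\}$ with $|J|\le\varepsilon^{-C}$ and $m\le C\log(1/\varepsilon)$ satisfying*
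$$\sum_{j\notin J}\|\partial_jg\|_{L^2}^2\le\varepsilon^2,\qquad\sum_{|\nu|>m}g_\nu^2\le\varepsilon^2.$$

By Poincaré's inequality, $\sum_{\nu_j\neq0}g_\nu^2\le\|\partial_jg\|_{L^2}^2$. So the Legendre terms with $\operatorname{supp}\nu\subset J$ and $|\nu|\le m$ approximate $g$ to within $2\varepsilon$. There are at most $(|J|+1)^m$ of them.

We use the proposition twice. Applied to the densities, it selects the components of $T$ that must be kept. Applied to $Q_k$, which Thm. 3.1 permits, it approximates each of those components. The resulting bounds hold only in $L^2$, and the following estimate shows that this is enough.

**Proposition 4.2.** *Let $f_\rho,f_\pi$ satisfy Assumption 2.1. Let $\tilde T$ be given by (2.1) with at most $n$ nonzero polynomials $P_k$. Then*
$$\operatorname{err}(\tilde T)^2\le C(r,M,L)\log(1/\eta)\Big(\sum_k\|Q_k-P_k\|_{L^2}^2+n\eta\Big).$$

Thm. 2.2 is deduced in Appendix B.3.

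## 5 Lower bounds

The three regimes in Thm. 2.2 are properties of the class of measures, and no choice of ansatz removes them.

**Theorem 5.1.** *Let $p\in[1,\infty]$. There is $c>0$ such that for every sufficiently small $\varepsilon$ there are at least $\exp(\exp(c\vartheta_p(\varepsilon)))$ densities with pairwise total variation distance greater than $2\varepsilon$. They depend only on the first $\lfloor1/\varepsilon\rfloor$ variables and satisfy Assumption 2.1 with $r=1$, $M=\frac12$, $L=\frac32$ and $\|b\|_{\ell^p}\le2$.*

Any method that represents all these measures to accuracy $\varepsilon$ thus needs at least $\exp(c\vartheta_p(\varepsilon))$ bits. Conversely, our maps from $\mu$ to these measures can be stored in $\exp(C\vartheta_p(\varepsilon))$ bits. Their multiindices have order $O(\log(1/\varepsilon))$ in at most $1/\varepsilon$ variables, and Prop. 4.2 allows the bounded Legendre coefficients to be rounded to precision $\varepsilon^C/N$.

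In this sense $p=1$ is the exact threshold for algebraic rates over the whole class, and summability with $p\ge2$ is worth no more than none.

**Remark 5.2.** Let $\rho=\mu$ and $f_\pi=1+\frac1{6n}\sum_{j\le n}y_j$, so that $\|b\|_{\ell^1}=1$. Then $\int y_j\,d\pi=\frac1{18n}$ for $j\le n$. Each such coordinate left unchanged by $\tilde T$ has $\|T_j-\tilde T_j\|_{L^2}\ge\frac1{18n}$. Hence $|J|$ must in general be at least of order $\varepsilon^{-2}$. The example also shows that Thm. 2.2 fails for the stronger error $\sum_k\|T_k-\tilde T_k\|_{L^\infty}$ used in [15].

## 6 Groundwater flow

A particular forward model can do better than the worst case. Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded $C^1$ domain, and let $\chi_0,\dots,\chi_m\in L^\infty(D;\mathbb R^n)$. For $\psi\in C(\bar D)$ let $u(\psi)\in H_0^1(D)$ solve
$$\int_De^\psi\nabla u\cdot\nabla v=\int_D\chi_0\cdot\nabla v\qquad\text{for all }v\in H^1_0(D).$$
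The observations are $\mathcal G_i(\psi)=\int_D\chi_i\cdot\nabla u(\psi)$ for $1\le i\le m$. This includes bounded sources and local averages of $u$. For data $\varsigma\in\mathbb R^m$ and a positive definite noise covariance $\Sigma$, the posterior density is $f_\pi=\mathfrak f\circ\Phi$, where
$$\mathfrak f(\psi)\propto\exp\Big(-\tfrac12(\varsigma-\mathcal G(\psi))^\top\Sigma^{-1}(\varsigma-\mathcal G(\psi))\Big).$$

**Theorem 6.1.** *In this setting let $\rho=\mu$, $\psi_j\in C(\bar D)$ and $\alpha\ge0$, and suppose that $\sum_jj^\alpha|\psi_j|$ converges uniformly on $\bar D$. For every $s<\alpha+\frac12$ there is $C$, depending on $s$ and the inverse problem, such that for every $N$ some map (2.1) with at most $N$ degrees of freedom satisfies*
$$\operatorname{err}(\tilde T)\le CN^{-s}.$$
*For every $s>\alpha+\frac12$ there is a problem satisfying these hypotheses for which the conclusion fails.*

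For $\alpha=0$ the hypothesis says only that $\Phi(y)$ converges in $C(\bar D)$ for all $y\in U$. For compactly supported wavelets scaled to smoothness $\gamma>0$, it holds with every $\alpha<\gamma/n$. We then obtain all Hellinger rates below $\gamma/n+\frac12$. In comparison, [15] gives the rates below $\gamma/n-1$, and only for $\gamma>n$.

The pointwise condition is modelled on [2], where it leads to the rates below $\alpha$ for the solution of the affine equation. Our proof works in the algebra of multipliers of a weighted $\ell^q$ space of Legendre coefficients, with $q$ close to $1$. Elliptic estimates show that the likelihood acts on this algebra, and we solve the triangular equations for $T$ inside it.

## 7 Conclusions

For holomorphic densities bounded away from zero, the KR transport has dimension-independent complexity without any decay of the prior expansion. Polynomially many coordinates suffice, and Thms. 2.2 and 5.1 determine the order of the logarithm of the description length for every $p\ge1$. For groundwater flow with a uniformly convergent continuous prior, the rates remain algebraic.

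These are approximation results. The index sets depend on the densities, and we give no algorithm for finding them. The constants depend on $L/M$, so the estimates are not uniform as the noise tends to zero. Unbounded priors are not covered.

## Appendix A. Proofs of Sec. 3

### A.1 Polynomial approximation

**Lemma A.1.** *For $s\in(0,1]$ there are $c,C>0$, depending only on $s$, with the following property. Let $X$ be a complex Banach space and let $g:\mathcal B_s(U_d)\to X$ be holomorphic with $\|g\|\le1$. For each $m\ge0$ there are $l$-linear maps $A_l$ on $(\mathbb C^d,\|\cdot\|_\infty)$ with $\|A_l\|\le C^{l+1}$ such that*
$$\sup_{x\in U_d}\Big\|g(x)-\sum_{l=0}^mA_l(x,\dots,x)\Big\|\le Ce^{-cm}.$$

*Proof.* Let $\gamma=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])=s/2\}$. For $x\in U_d$, Cauchy's formula gives
$$g(x)=\frac1{2\pi i}\oint_\gamma\frac{g(\zeta x)}{\zeta}\,\frac{d\zeta}{1-1/\zeta}.$$
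The set $E=\{0\}\cup\{1/\zeta:\operatorname{dist}(\zeta,[0,1])\ge s/2\}$ is a closed Jordan domain. It contains $\{|w|\le\frac12\}$ and omits $1$. By the Bernstein–Walsh theorem [12], a function holomorphic near such a set is approximated on it by polynomials at a geometric rate. So there is $\sum_{l\le m}a_lw^l$ within $Ce^{-cm}$ of $1/(1-w)$ on $E$, and Cauchy's estimate gives $|a_l|\le C2^l$.

Inserting this polynomial in the integral proves the claim with $A_l=a_lD^lg(0)/l!$, since $\|D^lg(0)\|\le(l/s)^l\le l!\,(e/s)^l$. ∎

### A.2 Lemma 3.2

We use the classical fact that triangular truncation costs only a logarithm, cp. [11].

Let $k_1<\dots<k_n$ be the indices to be counted, and put $\beta(j)=\#\{i:k_i\le j\}$. For $1\le i\le n$ we have $i-\beta(j)\in\{1-n,\dots,n\}$, and $j<k_i$ holds exactly when $i-\beta(j)\ge1$. Expand the indicator of $\{1,\dots,n\}$ in characters of $\mathbb Z/2n\mathbb Z$. With $\omega=\exp(\pi\sqrt{-1}/n)$,
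$$\mathbf 1_{j<k_i}=\sum_{a=0}^{2n-1}c_a\,\omega^{ai}\omega^{-a\beta(j)},\qquad c_0=\tfrac12,\qquad|c_a|\le\frac1{2\min\{a,2n-a\}}\quad(a\ne0).$$
The $j$th entry of $z^i:=x|_{k_i}y$ is $y_j+\mathbf 1_{j<k_i}(x_j-y_j)$. Including $y$ as one more term, we obtain
$$z^i=\sum_a\gamma_a\theta_{a,i}u^a,$$
where $\gamma_a\ge0$, $\sum_a\gamma_a\le4+2\log n$, $|\theta_{a,i}|=1$ and $\|u^a\|_\infty\le1$. The vectors $u^a$ do not depend on $i$.

Apply Lemma A.1 to $(g_{k_i})_{i\le n}$, with values in $\ell^2_n(X)$, and denote the components of $A_l$ by $A_{l,i}$. Multiplying components by unimodular numbers preserves the norm of $\ell_n^2(X)$. Multilinearity therefore gives
$$\big\|\big(A_{l,i}(z^i,\dots,z^i)\big)_i\big\|_{\ell^2_n(X)}\le(4+2\log n)^l\|A_l\|.$$
Each component of the approximation error is at most $Ce^{-cm}$ on all of $U_d$. Hence
$$\tau\sqrt n\le Ce^{-cm}\sqrt n+\sum_{l=0}^mC^{l+1}(4+2\log n)^l.$$
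Fix $m=m(s,\tau)$ with $Ce^{-cm}\le\tau/2$. Then $\sqrt n$ is bounded by a fixed polynomial in $\log n$, which bounds $n$. ∎

### A.3 Thm. 3.1

Constants depend only on $r,M,L$, and balls and operator norms refer to $\|\cdot\|_\delta$. In Steps 1–3, $f$ is either density.

**Step 1. Extension of $F$.** By the Schwarz lemma, $|\hat f_k(x+h)-\hat f_k(x)|\le2L\|h\|_\delta$ for $x\in U_d$ and $\|h\|_\delta<1$. Put $s_0=M/(4L)$. On $\mathcal B_{s_0\delta}(U_d)$ we then have $\operatorname{Re}\hat f_k\ge M/2$. So $\sqrt{f_k}=\sqrt{\hat f_k}/\sqrt{\hat f_{k-1}}$ is holomorphic there, with modulus bounded above and below. The domain is convex, so $F$ is holomorphic on it as well. Moreover
$$|F_k|\le1+(2+\delta_k)\,2L/M\le C\delta_k,$$
that is, $\|F\|_\delta\le C$.

**Step 2. Few rows of $DF$ are large.** Fix $x\in U_d$. We have $\partial_kF_k=f_k\ge M/L$. Define
$$a_k=\frac1{\delta_k\,\partial_kF_k(x)}\sum_{j<k}\delta_j|\partial_jF_k(x)|.$$
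Let $\kappa(s,t)=(1+\min\{s,t\})(1-\max\{s,t\})\in[0,1]$. Integration by parts in the $k$th variable gives
$$F_k(x)-x_k=-\frac1{\hat f_{k-1}(x)}\int_{U_d}\kappa(x_k,y_k)\,\partial_kf(x|_ky)\,d\mu(y).$$
Differentiate in $x_j$ for $j<k$, and use Cauchy's estimate $\sum_j\delta_j|\partial_j\hat f_{k-1}(x)|\le L$. This yields
$$a_k\le C\int_{U_d}\|g_k(x|_ky)\|_{\ell^1}\,d\mu(y),\qquad g_k:=\big(\partial_kf,\ (\delta_j\partial_j\partial_kf)_{j\le d}\big).\tag{A.1}$$

Let $z\in\mathcal B_{r/3}(U_d)$, $\sigma\in\{\pm1\}^d$ and $\|h\|_\delta\le1$. Cauchy's estimate for $f(z+s\sigma+th)$ on $|s|\le r/3$, $|t|\le1/3$, followed by the supremum over $h$, gives $\|\sum_k\sigma_kg_k(z)\|_{\ell^1}\le12L/r$. Average over $\sigma$. By the inequalities of Minkowski and Khintchine, as in Orlicz's classical argument,
$$\Big(\sum_k\|g_k(z)\|_{\ell^1}^2\Big)^{1/2}\le\sum_j\Big(\sum_k|g_{k,j}(z)|^2\Big)^{1/2}\le\sqrt3\,\mathbb E_\sigma\Big\|\sum_k\sigma_kg_k(z)\Big\|_{\ell^1}\le C_0.$$

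Thus Lemma 3.2 applies to $g_k/C_0$. The functions $e_k(y)=\|g_k(x|_ky)\|_{\ell^1}/C_0\le1$ satisfy $\sum_k(e_k(y)-\tau)_+\le n_0(r/3,\tau)$. Integrating, we see that $\int e_k\,d\mu>2\tau$ for at most $n_0/\tau$ indices. Choose $\tau$ small in terms of the constants in (A.1). We obtain constants $A,n_1$ such that $a_k\le A$ for all $k$, and $a_k\le\frac12$ for all but $n_1$ indices.

**Step 3. The inverse Jacobian.** Let $DF(x)h=v$ with $\|v\|_\delta\le1$. Put $m_0=2L/M$ and $m_k=\max\{m_{k-1},|h_k|/\delta_k\}$. Row $k$ gives
$$|h_k|/\delta_k\le L/M+a_km_{k-1}.$$
So $m_k=m_{k-1}$ if $a_k\le\frac12$, and $m_k\le(1+A)m_{k-1}$ in any case. Therefore
$$\|DF(x)^{-1}\|\le K:=2(L/M)(1+A)^{n_1}\qquad\text{for all }x\in U_d.$$

**Step 4. Inversion.** Let $F=F_\pi$. By Step 1 and Cauchy's estimate, there is a constant $s_1\in(0,s_0/2]$ such that $\|DF(x+h)-DF(x)\|\le1/(2K)$ for $x\in U_d$ and $\|h\|_\delta\le s_1$. By the contraction principle, $F$ is injective on the closed ball of radius $s_1$ about $x$. It has a holomorphic inverse, with values in that ball, on the open ball of radius $s_2=s_1/(2K)$ about $F(x)$.

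The real inverse $F^{-1}:U_d\to U_d$ is $K$-Lipschitz by Step 3. So each local inverse agrees with it on $U_d$. If two of the open balls meet, their intersection is convex and contains the midpoint of their centres. It hence contains a nonempty real open subset of $U_d$, and the two inverses coincide by the identity theorem. They therefore define a holomorphic map $F_\pi^{-1}:\mathcal B_{s_2\delta}(U_d)\to\mathcal B_{s_0\delta}(U_d)$.

By Step 1 and the Schwarz lemma, $F_\rho$ maps $\mathcal B_{c\delta}(U_d)$ into $\mathcal B_{s_2\delta}(U_d)$ for a constant $c\le s_0$. This extends $T$. The claim on $Q_k$ follows from (3.1) and Step 1. ∎

## Appendix B. Proofs of Sec. 4

### B.1 Prop. 4.1

**Lemma B.1.** *Every real polynomial $P$ of degree at most $m$ on $U_d$ satisfies $\|P\|_{L^2}\le16^m\|P\|_{L^1}$.*

*Proof.* We follow Bonami's hypercontractivity argument. In one variable let $h=\sum_{n\ge1}4^{-n}c_nL_n$ and $\sigma^2=\sum_{n\ge1}c_n^2$. Since $\|L_n\|_{L^\infty}^2=2n+1$, Cauchy–Schwarz gives $\|h\|_{L^\infty}^2\le\sigma^2/4$. As $h$ has mean zero,
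$$\int(c_0+h)^4d\mu\le c_0^4+8c_0^2\int h^2d\mu+3\int h^4d\mu\le(c_0^2+\sigma^2)^2.$$
So $L_n\mapsto4^{-n}L_n$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so are its tensor powers. Thus $\|P\|_{L^4}\le4^m\|P\|_{L^2}$. Now use $\|P\|_{L^2}^3\le\|P\|_{L^1}\|P\|_{L^4}^2$. ∎

*Proof of Prop. 4.1.* We may assume $s\le1$. The second inequality follows from Lemma A.1.

For the first, Cauchy's estimate gives $\|\nabla g\|_{\ell^1}\le2A/s$ on $\mathcal B_{s/2}(U_d)$. Apply Lemma A.1 with $X=\ell^1_d$ and take real parts. We get polynomials $G_j$ of degree at most $m\le C\log(1/\varepsilon)$ with $\sum_j|\partial_jg-G_j|\le\varepsilon/2$ on $U_d$. By Lemma B.1,
$$\sum_j\|G_j\|_{L^2}\le16^m\int\sum_j|G_j|\,d\mu\le C16^m.$$
Let $J$ index the $n$ largest of these norms. Then
$$\Big(\sum_{j\notin J}\|\partial_jg\|_{L^2}^2\Big)^{1/2}\le\frac\varepsilon2+C16^mn^{-1/2},$$
which is at most $\varepsilon$ for some $n\le\varepsilon^{-C}$. ∎

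### B.2 Prop. 4.2

**Step 1. The map.** Put $\tilde R_k=\partial_k\tilde T_k$. By (2.1), $\tilde R_k\ge\eta/2$. Fix $y_{[k-1]}$, and let $|\cdot|_2$ be the norm of $L^2(U_1,\mu)$ in the variable $y_k$. Then $|\sqrt{R_k}|_2=1$, and $\sqrt{\tilde R_k}=G/|G|_2$ for
$$G=\big((1+P_k)^2+\eta(1+I_k)\big)^{1/2}.$$
Since $\sqrt{1+I_k}\le2+|P_k-Q_k|_2$,
$$\big|\sqrt{\tilde R_k}-\sqrt{R_k}\big|_2\le2\big|G-\sqrt{R_k}\big|_2\le4|P_k-Q_k|_2+4\sqrt\eta.$$
If $P_k=0$, the left side equals $|Q_k|_2$. By Cauchy–Schwarz, $v_k:=\tilde T_k-T_k$ satisfies $|v_k|\le4|\sqrt{\tilde R_k}-\sqrt{R_k}|_2$. Writing $\mathcal E$ for the bracket in the proposition and using $f_\rho\le L$, we get
$$\sum_k\|v_k\|_{L^2(\rho)}^2+\sum_k\big\|\sqrt{\tilde R_k}-\sqrt{R_k}\big\|_{L^2(\rho)}^2\le C\mathcal E.\tag{B.1}$$

**Step 2. The divergence.** The KL divergence is the limit of the divergences of the marginals on $U_d$, so we may work on $U_d$. Put $w_k=\tilde R_k/R_k$. A change of variables gives
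$$\mathrm{KL}(\tilde T_\sharp\rho\,\|\,\pi)=\int\Big(\log f_\pi(T)-\log f_\pi(T+v)-\sum_k\log w_k\Big)d\rho.$$
Cauchy's estimate gives $|D^2\log f_\pi[v,v]|\le C\|v\|_\infty^2\le C\sum_kv_k^2$ on $U_d$. So the integrand is at most
$$-\sum_k\big((\partial_k\log f_\pi)(T)\,v_k+w_k-1\big)+C\sum_kv_k^2+\sum_k(w_k-1-\log w_k).$$

The function $V_k=v_k\circ T^{-1}$ vanishes at $x_k=\pm1$. By triangularity, $\partial_kV_k=(w_k-1)\circ T^{-1}$. The $k$th term of the first sum therefore integrates to $\int\partial_k(f_\pi V_k)\,d\mu=0$.

Finally, $w-1-\log w\le C(1+\log_+(1/w))(\sqrt w-1)^2$ for all $w>0$. Since $(M/L)^2\le R_k\le(L/M)^2$, we have $w_k\ge c\eta$. The claim now follows from (B.1). ∎

### B.3 Thm. 2.2

Let $\lambda=\log(1/\varepsilon)$. It suffices to obtain the stated sizes with error $C\varepsilon\sqrt\lambda$, because $\varepsilon$ can then be replaced by a fixed power of itself.

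**Step 1. Choice of the components.** For $*\in\{\rho,\pi\}$ let $\Delta_{*,k}=\hat f_{*,k}-\hat f_{*,k-1}$. By (3.1),
$$|Q_k|\le C\big(|\Delta_{\rho,k}|+|\Delta_{\pi,k}\circ T|\big).$$
Also $T_\sharp\mu\le\pi/M\le(L/M)\mu$. Hence $\|Q_k\|_{L^2}\le C(\|\Delta_{\rho,k}\|_{L^2}+\|\Delta_{\pi,k}\|_{L^2})$.

For $d\ge k$, Poincaré's inequality gives $\|\Delta_{*,k}\|_{L^2}\le\|\partial_k\hat f_{*,d}\|_{L^2}$. Apply Prop. 4.1 to $\hat f_{*,d}$. After removing its $\varepsilon^{-C}$ largest entries, the sequence $(\|\Delta_{*,k}\|_{L^2})_{k\le d}$ has $\ell^2$ norm at most $\varepsilon$. This holds for every $d$, and thus for the whole square-summable sequence. So there is a nonempty set $J_0$ of size $n\le\varepsilon^{-C}$ with
$$\sum_{k\notin J_0}\|Q_k\|_{L^2}^2\le C\varepsilon^2.$$
Set $P_k=0$ for $k\notin J_0$, and put $\varepsilon'=\varepsilon/\sqrt n$ and $\eta=\varepsilon'^2$.

**Step 2. The case $p\ge2$.** By Thm. 3.1 and Rmk. 3.3, Prop. 4.1 applies to each $Q_k$ with uniform constants. For $k\in J_0$, use it with accuracy $\varepsilon'$. This gives $J_k$ with $|J_k|\le\varepsilon^{-C}$ and a degree $m\le C\lambda$. Let $P_k$ be the Legendre expansion of $Q_k$ restricted to $\operatorname{supp}\nu\subset J_k$ and $|\nu|\le m$.

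Then $\|Q_k-P_k\|_{L^2}\le2\varepsilon'$, and Prop. 4.2 gives the error $C\varepsilon\sqrt\lambda$. The set $J=J_0\cup\bigcup_{k\in J_0}J_k$ has size at most $\varepsilon^{-C}$, and $N\le n(|J|+1)^m\le e^{C\lambda^2}$.

**Step 3. The case $1\le p<2$.** We thin out the polynomials of Step 2. Rodrigues' formula and $\sqrt{2l+1}\le2^l$ give $|g_\nu|\le\|\partial^\nu g\|_{L^\infty}/\nu!$.

Let $|\nu|=l\ge1$. As in [4], choose radii that depend on $\nu$: take $\tau_j=r\nu_j/(lb_j)$ in Rmk. 3.3, and let $\tau_j\to\infty$ if $b_j=0$. Thm. 3.1 and Cauchy's estimate yield
$$|Q_{k,\nu}|\le C^{l+1}\frac{l^l}{\nu^\nu}b^\nu\le C^{l+1}e^l\frac{l!}{\nu!}b^\nu.$$
By the multinomial theorem, $\sum_{|\nu|=l}(\frac{l!}{\nu!}b^\nu)^p\le(l!)^{p-1}B^{pl}$. So the Legendre coefficients of $P_k$ have $\ell^p$ norm at most $S=C^{m+1}(m!)^{1-1/p}$.

By Stechkin's lemma, keeping the $N'$ largest adds an $L^2$ error of at most $SN'^{\,1/2-1/p}$. This is at most $\varepsilon'$ for some $N'$ with $\log N'\le C\vartheta_p(\varepsilon)$. Each retained $L_\nu$ contains at most $\prod_j(1+\nu_j)\le2^m$ monomials. Hence $N\le n2^mN'\le\exp(C\vartheta_p(\varepsilon))$, and Prop. 4.2 applies as before. ∎

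## Appendix C. Proof of Thm. 5.1

We use random multilinear forms in the manner of Kahane, Salem and Zygmund [10]. Let $m=\lfloor\frac1{10}\log(1/\varepsilon)\rfloor$, and put
$$k=2\ \ (p=1),\qquad k=\lceil m^{p-1}\rceil\ \ (1<p<2),\qquad k=2^m\ \ (p\ge2).$$
Then $k\le2^m$ and $km\le1/\varepsilon$.

**Step 1. The space.** Let $Z=(\mathbb R^k)^m$ with norm $\|z\|=\sum_i|z^{(i)}|$, where $|\cdot|$ is Euclidean. Use the same formula on $Z_{\mathbb C}$. Let $\psi_1,\dots,\psi_{km}$ be the coordinate vectors divided by $m\sqrt k$, and let $\psi_j=0$ otherwise. Then $\|\Phi(y)\|\le1$. For finite $p$ we have $\sum_jb_j^p=m^{1-p}k^{1-p/2}\le2$, so $\|b\|_{\ell^p}\le2$ in every case.

**Step 2. The densities.** Let $A$ be an $m$-linear form on $\mathbb C^k$ whose $k^m$ coefficients are independent random signs. Take a $\frac12$-net of the real unit sphere with at most $5^k$ points. By Hoeffding's inequality, $|A|\le3\sqrt{km}$ on all $m$-tuples from the net, except with probability $2\cdot5^{km}e^{-9km/2}\le\frac12$. Passing from the net to the complex unit ball costs a factor $4$ per argument. So at least half of the forms have norm at most $3\cdot4^m\sqrt{km}$. For these, put
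$$\mathfrak f_A(z)=1+\frac{A(mz^{(1)},\dots,mz^{(m)})}{6\cdot12^m\sqrt{km}}.$$
For $\|z\|<3$, the arithmetic–geometric mean inequality gives $\prod_im|z^{(i)}|\le3^m$, so $|\mathfrak f_A-1|\le\frac12$. The function $f_A=\mathfrak f_A\circ\Phi$ has integral one. Thus Assumption 2.1 holds with the stated constants.

**Step 3. Separation.** A Hamming ball of radius $k^m/4$ contains at most the fraction $e^{-k^m/8}$ of all sign patterns. We can therefore greedily select $\frac12e^{k^m/8}$ of the above forms that differ pairwise in more than $k^m/4$ coefficients. Their monomials are orthogonal, with squared norm $3^{-m}$. By Lemma B.1, any two selected forms satisfy
$$\tfrac12\|f_A-f_{A'}\|_{L^1}\ge\frac{16^{-m}\,3^{-m/2}}{12\cdot12^m\sqrt{km}}\ge6000^{-m}>2\varepsilon.$$
Since $m\log k\ge c\vartheta_p(\varepsilon)$ for small $\varepsilon$, the theorem follows. ∎

## Appendix D. Proofs of Sec. 6

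By the Lax–Milgram lemma, $\mathfrak f$ is holomorphic on $\{\psi\in C(\bar D;\mathbb C):\|\operatorname{Im}\psi\|_\infty<\pi/2\}$. So Assumption 2.1 holds after rescaling the norm. Fix $q\in(1,2)$ and put $\beta_j=\|\psi_j\|_{L^q(D)}$.

### D.1 An algebra of multipliers

Let $I$ be a finite set and let $\omega_j\ge2$ for $j\in I$. Let $\mathcal X$ be the space of complex Legendre series on $[-1,1]^I$ with norm
$$\|\xi\|_{\mathcal X}=\|(\omega^\nu\xi_\nu)_\nu\|_{\ell^q}.$$
Point evaluations are bounded on $\mathcal X$. Let $\mathcal A$ consist of the functions $g$ for which $\xi\mapsto g\xi$ is bounded on $\mathcal X$, with the operator norm. This is a commutative unital Banach algebra, and $\mathcal A=\mathbb C$ if $I=\emptyset$. We have
$$\|g\|_{\mathcal X}\le\|g\|_{\mathcal A},\qquad\sup|g|\le\|g\|_{\mathcal A},\qquad\|y_j\|_{\mathcal A}\le\frac{\omega_j+\omega_j^{-1}}{\sqrt3}\le\omega_j.$$
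The first bound follows by taking $\xi=1$. The second holds because evaluations are eigenvectors of the adjoint. The third follows from the three-term recurrence of the $L_n$, whose coefficients are at most $1/\sqrt3$.

**Lemma D.1.** *There are $\theta\in(0,1]$ and $C$, independent of $I$ and $\omega$, with the following property. Let $\phi\in\Phi(U)$, and let $h,h'\in C(\bar D;\mathcal A)$ have norm at most $\theta$. Then $\mathfrak f(\phi+h)$, defined pointwise in $y\in[-1,1]^I$, belongs to $\mathcal A$, and*
$$\|\mathfrak f(\phi+h)-\mathfrak f(\phi+h')\|_{\mathcal A}\le C\|h-h'\|_{L^q(D;\mathcal A)}.$$

*Proof.* Define $\Gamma_\phi H=\nabla w$, where $w$ has zero boundary values and $\operatorname{div}(e^\phi\nabla w)=\operatorname{div}H$. We use two published results.

- On a bounded $C^1$ domain with a continuous elliptic coefficient, $\Gamma_\phi$ is bounded on weighted $L^t$ for $1<t<\infty$ and every Muckenhoupt $A_t$ weight. The bound depends on the weight only through its $A_t$ constant [3, Thm. 2.5].
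- By Rubio de Francia extrapolation, any such operator is bounded on $L^t(D;\ell^q)$ for all $1<t,q<\infty$ [5, Cor. 3.12]; see also [9].

So $\Gamma_\phi$ acts coefficientwise on $L^t(D;\mathcal X)^n$, with a bound independent of $I$ and $\omega$. We use two exponents $t_2>2$ and $t_1>1$ with $1/t_1=1/q+1/t_2$. The identity
$$\Gamma_{\phi'}=\big(1+\Gamma_\phi(e^{\phi'}-e^\phi)\big)^{-1}\Gamma_\phi$$
and a Neumann series show that the bounds are locally uniform in $\phi$. By compactness they are uniform on $\Phi(U)$.

Put $a=e^\phi(e^h-1)$. For small $\theta$, the operator $\Gamma_\phi a$ has norm at most $\frac12$ on both spaces. For $\xi\in\mathcal X$ let
$$W=(1+\Gamma_\phi a)^{-1}\Gamma_\phi(\chi_0\xi),\qquad\text{so that}\qquad\|W\|_{L^{t_2}(D;\mathcal X)}\le C\|\xi\|_{\mathcal X}.$$
Evaluation at $y$ commutes with $\Gamma_\phi$. By uniqueness in $H_0^1$, we get $W=\xi\,\nabla u(\phi+h)$ pointwise in $y$.

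Define $a',W'$ in the same way from $h'$. Then $W-W'=-(1+\Gamma_\phi a)^{-1}\Gamma_\phi((a-a')W')$, and Hölder's inequality gives
$$\|W-W'\|_{L^{t_1}(D;\mathcal X)}\le C\|h-h'\|_{L^q(D;\mathcal A)}\|\xi\|_{\mathcal X}.$$
Since $\xi\,\mathcal G_i(\phi+h)=\int_D\chi_i\cdot W$, the functions $\mathcal G_i(\phi+h)$ are bounded in $\mathcal A$ and satisfy the asserted estimate. Polynomials and the exponential are Lipschitz on bounded subsets of a Banach algebra, so $\mathfrak f$ satisfies it too. ∎

### D.2 Thm. 6.1

**Step 1. Splitting the variables.** Let $\theta'\in(0,\theta/2]$ be small, to be fixed in Step 2. Choose $K\ge1$ with $\|\sum_{j>K}j^\alpha|\psi_j|\|_\infty\le\theta'/8$. By Thm. 3.1 there is $\zeta\in(0,1]$ such that $T_1,\dots,T_K$ are holomorphic on $O=\mathcal B_\zeta(U_K)$, and such that each $z\in O$ admits an $x\in U_K$ with
$$\Big\|\sum_{j\le K}(T_j(z)-x_j)\psi_j\Big\|_\infty\le\theta'/2.$$
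Fix such $z$ and $x$, and fix $k>K$. Use $I=\{K+1,\dots,k\}$ with the weights $\omega_j=2j^\alpha$ for $j<k$ and $\omega_k=2$.

**Step 2. Solving the triangular system in $\mathcal A$.** The constants in this step do not depend on $\theta',K,k,z$. For $K\le l\le k$ and $\|g_j\|_{\mathcal A}\le2\omega_j$ put
$$H_l=\hat f_{\pi,l}(T_1(z),\dots,T_K(z),g_{K+1},\dots,g_l)=\int_U\mathfrak f(\phi_t+h)\,d\mu(t).$$
Here $\phi_t=\Phi(x,0,\dots,0,t)$, with zeros in positions $K+1,\dots,l$, and
$$h=\sum_{j\le K}(T_j(z)-x_j)\psi_j+\sum_{K<j\le l}g_j\psi_j$$
has norm at most $\theta'$ in $C(\bar D;\mathcal A)$.

By Lemma D.1, the integrand is a continuous $\mathcal A$-valued function of $t$. The same lemma shows that $H_l$ is within $C\theta'$ of the number $\hat f_{\pi,l}(x,0)\ge M$. Thus $\|H_l^{-1}\|_{\mathcal A}\le2/M$ for small $\theta'$.

For $l>K$, the element $H_l$ is $C\beta_l$-Lipschitz in $g_l$, and $H_{l-1}$ is its average over constant $g_l\in[-1,1]$. Hold the earlier $g_j$ fixed and put $E_l(g_l)=H_lH_{l-1}^{-1}-1$. On the ball $\|v\|_{\mathcal A}\le2\omega_l$ we then have
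$$\|E_l(v)\|_{\mathcal A}\le C\beta_l\omega_l,\qquad\operatorname{Lip}(E_l)\le C\beta_l.$$
The equation $F_{\pi,l}=y_l$ for the $l$th component reads
$$v=y_l-(v+1)\int_0^1E_l\big(-1+s(v+1)\big)\,ds.\tag{D.1}$$
On the same ball, the last term has norm at most $C\beta_l\omega_l^2$ and Lipschitz constant at most $C\beta_l\omega_l$. Since $\beta_l\omega_l\le|D|^{1/q}\theta'$, we can fix $\theta'$ so that $C\beta_l\omega_l\le\frac12$ for each of these constants. Then (D.1) is a fixed point equation for a contraction of the ball. Solving it for $l=K+1,\dots,k$ in turn defines $g_{K+1},\dots,g_k$.

The same argument with $\mathcal A=\mathbb C$ shows that, for each fixed $y$, the scalar equation (D.1) has a unique solution with $|v|\le2\omega_l$. This solution is $g_l(y)$. It is holomorphic in $z\in O$, being the uniform limit of the iterates. For $z\in U_K$ it equals $T_l(z,y)$ by uniqueness. By (3.1),
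$$Q_k(z,\cdot)=(1+E_k(g_k))^{-1/2}-1,\qquad\|Q_k(z,\cdot)\|_{\mathcal X}\le C\beta_k,$$
where we used $\|E_k\|_{\mathcal A}\le\frac12$ and $\omega_k=2$.

**Step 3. Summability of the coefficients.** The map $z\mapsto Q_k(z,\cdot)\in\mathcal X$ is bounded and coefficientwise holomorphic, hence holomorphic. By Lemma A.1 and orthogonality, its Legendre coefficient of index $\kappa\in\mathbb N_0^K$ has $\mathcal X$-norm at most $C\beta_ke^{-c|\kappa|}$. Setting $\omega_j=e^{c/2}$ for $j\le K$, we obtain
$$\big\|(\omega^\nu Q_{k,\nu})_{\nu\in\mathbb N_0^k}\big\|_{\ell^q}\le C\beta_k,$$
with $C$ independent of $k$.

Let $t=\infty$ if $\alpha=0$, and let $1/\alpha<t<\infty$ otherwise. Define $1/p=1/q+1/t$ and $w_\nu=\prod_j(1+\nu_j)$. The sequence $(w_\nu^{1/p}\omega^{-\nu})_\nu$ is bounded in $\ell^t$ uniformly in $k$. For $t=\infty$ this follows from $1+l\le2^l$. For finite $t$ the sum factorizes and is at most $C\prod_{j>K}(1+Cj^{-\alpha t})$.

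Moreover $(k^\alpha\beta_k)_k\in\ell^q$, because $\sum_k(k^\alpha|\psi_k|)^q$ is bounded on $D$. Applying Hölder's inequality in $\nu$ and then in $k$ gives
$$\sum_k\sum_\nu w_\nu|Q_{k,\nu}|^p\le C+C\sum_{k>K}\beta_k^p<\infty.$$
The constant term accounts for $k\le K$, where the coefficients decay exponentially.

**Step 4. The rate.** Let $P_k$ keep the Legendre terms with $|Q_{k,\nu}|\ge\tau$. Each $L_\nu$ has at most $w_\nu$ monomials. So at most $C\tau^{-p}$ degrees of freedom are used, and $\sum_k\|Q_k-P_k\|_{L^2}^2\le C\tau^{2-p}$.

For $N\ge2$ take $\tau=(C/N)^{1/p}$ and $\eta=N^{-2/p}$. Prop. 4.2 gives
$$\operatorname{err}(\tilde T)\le CN^{1/2-1/p}\sqrt{\log N}.$$
For $N=1$ use the identity, whose error is finite. Since $1/p$ can be taken arbitrarily close to $1+\alpha$, the first claim follows.

**Step 5. Sharpness.** Let $\kappa>0$, and choose $\psi_j$ with $j^{-1-\alpha-\kappa}\le\psi_j\le2j^{-1-\alpha-\kappa}$. Take a single observation with $\chi_1=\chi_0$, where $\operatorname{div}\chi_0\ne0$, and let $\varsigma=0$ and $\Sigma=1$. On $\Phi(U)$ we have
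$$\mathcal G=\int_De^\psi|\nabla u|^2\ge c>0,\qquad\partial_j(\mathcal G\circ\Phi)=-\int_D\psi_je^\psi|\nabla u|^2.$$
Hence $\partial_jf_\pi\ge cj^{-1-\alpha-\kappa}$ on $U$, and
$$\|T_j-y_j\|_{L^2}\ge\int y_j\,d\pi=\int\frac{1-y_j^2}{2}\,\partial_jf_\pi\,d\mu\ge cj^{-1-\alpha-\kappa}.$$
A map (2.1) with $N$ degrees of freedom leaves at least $N$ of the first $2N$ coordinates unchanged. Its error is therefore at least $cN^{-1/2-\alpha-\kappa}$. As $\kappa>0$ is arbitrary, the second claim follows. ∎
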